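# How Far the Minimax Variance Can Exceed Barankin's Bound for a Restricted Normal Mean

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Let $X$ be a real normal variable with known variance $\sigma^2$, whose mean $\theta$ lies in a given set $\Theta\subset\mathbb R$ with at least two points. Call an estimate $T$ unbiased if $E_\theta T=\theta$ for all $\theta\in\Theta$. When $\Theta$ is an interval, the Cramér-Rao inequality says that no unbiased estimate improves on $X$. For thinner sets one can do better. How much can be gained at a single point, and how much at all points at once?

With infima taken over unbiased estimates, put

$$B_\theta=\inf_T \mathrm{Var}_\theta T,\qquad B=\sup_{\theta\in\Theta} B_\theta,\qquad M=\inf_T\sup_{\theta\in\Theta} \mathrm{Var}_\theta T .$$

Clearly $B\le M\le\sigma^2$. Barankin (1949) determined $B_\theta$. Le Cam (1993) gave a formula for the minimax variance in any dominated experiment. Here it reads

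$$M=\sup_{\mu,\nu}\left\{\frac{\left(\int\theta\, d\mu-\int\theta\, d\nu\right)^2}{\int (dP_\mu-dP_\nu)^2/dP_\lambda}-\mathrm{Var}(\theta\mid\lambda)\right\}.\tag{1.1}$$

In this formula $\mu\ne\nu$ are finitely supported priors, $\lambda=\frac12(\mu+\nu)$, and $P_\mu$ is the $\mu$-mixture of the laws $P_\theta$ of $X$. Le Cam pointed out that these integrals are hard to handle. In particular, (1.1) does not show how much it adds to Barankin's bound.

We answer that question, for the normal mean, in terms of the two gaps

$$b=1-B/\sigma^2,\qquad g=1-M/\sigma^2 .$$

The main result is that there are absolute constants $c,C>0$ such that, for every $\Theta\subset\mathbb R$ and every $\sigma$,

$$\frac{c\,b^{8}}{\log^{C}(e/b)}\;\le\; g\;\le\;\frac{b^2}{b^2+(1-b)^2}\;\le\;2b^2 .\tag{1.2}$$

The left side is read as zero if $b=0$. *Both exponents, 2 and 8, are best possible. Every exponent between them occurs, and the logarithm cannot be removed.*

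Discrete normal means go back to Hammersley (1950), who treated the integers. Unbiased estimation in that case was pursued by Kojima, Morimoto and Takeuchi (1982), and Choirat and Seri (2012) discuss discrete parameters in general. Barankin's bound for another restricted normal model, that of sparse vectors, is studied by Jung, Ben-Haim, Hlawatsch and Eldar (2011). Lenstra (2005) bounds the minimax variance over shrinking neighborhoods.

The usual explicit bounds for an arbitrary $\Theta$ use two points. They are those of Hammersley and of Chapman and Robbins (1951), and that of Section 7 of Le Cam (1993). For the integers, as $\sigma\to\infty$, they give no more than $g=O(\sigma^{-4})$, although $g$ is exponentially small in $\sigma^2$. We know of no earlier comparison of $b$ and $g$ that holds for all $\Theta$, apart from $g\le b$.

Section 2 turns the problem into one about entire functions and states the results we borrow. Section 3 proves the upper bound for $g$ in (1.2), as a consequence of a lower bound for the variance at each point. Section 4 constructs estimates that give the other half of (1.2). It also evaluates $\log(1/g)$ from the geometry of $\Theta$, asymptotically within a factor 4. It follows that $M<\sigma^2$ exactly when $\Theta$ is *separated*, that is, when the distances between its points are bounded away from zero.

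Section 5 treats a fixed separated set of upper uniform density $D>0$. For such a set, as $\sigma\to\infty$,

$$\log(1/b)\sim\tfrac12\pi^2D^2\sigma^2,\qquad \log(1/g)\sim 4\pi^2D^2\sigma^2 .$$

To approach the second rate, the priors in (1.1) need on the order of $\sigma^2$ atoms. Section 6 contains the remaining examples.

## 2. A formulation with entire functions.

The gaps $b$ and $g$ depend only on the set $\Theta/\sigma$. We therefore take $\sigma=1$ unless $\sigma$ is displayed. Write $\phi$ for the standard normal density and $z=x+iy$. The letters $c,C$ denote positive constants, which are absolute unless the contrary is said.

If $U\in L_2(P_\theta)$, then $F(z)=\int U(u)\phi(u-z)\,du$ is entire, and $F(t)=E_tU$ for real $t$. Expansion in Hermite polynomials gives the classical identity (see Bargmann (1961))

$$W(\theta):=E_\theta U^2=\sum_{k\ge0}\frac{F^{(k)}(\theta)^2}{k!}=\frac1\pi\iint|F(\theta+z)|^2e^{-|z|^2}\,dx\,dy.\tag{2.1}$$

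Conversely, an entire function that is real on $\mathbb R$ and makes this sum finite comes from a unique $U$. By the Cauchy-Schwarz inequality,

$$|F(\theta+z)|\le \sqrt{W(\theta)}\;e^{|z|^2/2}.\tag{2.2}$$

Write an estimate as $T=X-U$. It is unbiased exactly when $F$ vanishes on $\Theta$. In that case, for $\theta\in\Theta$,

$$\mathrm{Var}_\theta T=1-2F'(\theta)+W(\theta)=\big(1-F'(\theta)\big)^2+\sum_{k\ge2}\frac{F^{(k)}(\theta)^2}{k!}.\tag{2.3}$$

Optimizing over scalar multiples of $U$ gives

$$1-B_\theta=\sup\left\{F'(\theta)^2/W(\theta)\;;\;F=0\text{ on }\Theta,\ 0<W(\theta)<\infty\right\},\tag{2.4}$$

an empty supremum being zero. The estimate $X-U/A^2$ shows that

$$F=0,\quad F'=1,\quad W\le A^2\ \text{ on }\Theta\qquad\Longrightarrow\qquad g\ge A^{-2}.\tag{2.5}$$

Besides (1.1), we use three known results.

**(R1)** (Barankin (1949); see also Le Cam (1993), Section 4.) *If $0\in\Theta$, then*

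$$B_0=\sup\frac{\left(\sum_j c_j\theta_j\right)^2}{\sum_{i,j}c_ic_j\,(e^{\theta_i\theta_j}-1)},$$

*where the supremum is over finite families of distinct nonzero $\theta_j\in\Theta$ and real $c_j$ that are not all zero.* In particular, $B_\theta$ is the supremum of its values on the finite subsets of $\Theta$ that contain $\theta$.

**(R2)** (Le Cam (1993), Theorem 1, Section 6.) *The value of $M$ on $\Theta$ is the supremum of its values on the finite subsets of $\Theta$.*

**(R3)** (Ohsawa and Takegoshi (1987), for extension from a point of the plane.) *There is an absolute constant $C_0$ such that, for every continuous subharmonic function $\psi$ on $\mathbb C$, some entire $f$ satisfies $f(0)=1$ and*

$$\iint |f|^2e^{-\psi}(1+|z|^2)^{-2}\,dx\,dy\le C_0\,e^{-\psi(0)} .$$

## 3. A lower bound obtained by squaring.

Barankin's bound uses only the fact that $F$ vanishes on $\Theta$. If $T$ is nowhere worse than $X$, then (2.3) shows that also $F'\ge0$ on $\Theta$. We exploit this by squaring a rational function built from Barankin's coefficients. The device is akin to the classical proof that the weights of Gauss quadrature are positive. The size of the square is controlled by the next lemma.

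**Lemma 1** *Let $\mu_2,\mu_3,\dots$ be real numbers. For $m\ge4$ let $\nu_m=\sum\mu_i\mu_j$, the sum being over $i,j\ge2$ with $i+j=m$. Then*

$$\sum_{m\ge4}\frac{\nu_m^2}{(m-1)!}\le\Big(\sum_{k\ge2}\frac{\mu_k^2}{k!}\Big)^2 .$$

**Proof** Put $p_k=\mu_k^2/k!$. Define symmetric weights by

$$t_{22}=\tfrac23,\qquad t_{24}=t_{25}=\tfrac87,\qquad t_{44}=t_{45}=t_{55}=\tfrac45,$$

with $t_{ij}=1$ in all other cases. The Cauchy-Schwarz inequality gives

$$\frac{\nu_m^2}{(m-1)!}\le s_m\sum_{i+j=m}t_{ij}p_ip_j,\qquad s_m=\sum_{i=2}^{m-2}\frac{m}{\binom mi\,t_{i,m-i}} .$$

For $m=4,\dots,9$ the values of $s_m$ are $1,\ 1,\ 1,\ \frac{59}{60},\ 1,\ \frac{25}{28}$. For $m\ge10$, separating the two extreme terms gives

$$s_m\le\frac4{m-1}+\frac54\cdot\frac{6(m-5)}{(m-1)(m-2)} .$$

The right side decreases for $m\ge10$ and is less than 1 at $m=10$. Thus $s_m\le1$ for all $m$.

Finally, with $q=p_4+p_5$,

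$$\sum_{i,j\ge2}t_{ij}p_ip_j=\Big(\sum_kp_k\Big)^2-\left(\tfrac13p_2^2-\tfrac27p_2q+\tfrac15q^2\right).$$

The last bracket is nonnegative because $\frac1{49}<\frac1{15}$. ∎

**Theorem 1** *Let $T$ be unbiased, with $\mathrm{Var}_\theta T\le1$ for all $\theta\in\Theta$. Then, at every $\theta\in\Theta$,*

$$\mathrm{Var}_\theta T\ge\frac{B_\theta^2}{B_\theta^2+(1-B_\theta)^2}.$$

*Consequently $g\le b^2/\big(b^2+(1-b)^2\big)\le2b^2$.*

**Proof** By translation we may suppose that $\theta=0$. Take $\theta_j$ and $c_j$ as in (R1), and put

$$\mu_k=\sum_jc_j\theta_j^k,\qquad Q=\sum_{k\ge2}\frac{\mu_k^2}{k!},\qquad\rho=\frac{\mu_1^2}{Q}.$$

Here $Q>0$, by Vandermonde's determinant. The ratio in (R1) equals $\mu_1^2/(\mu_1^2+Q)=\rho/(1+\rho)$.

Consider the rational function

$$R(z)=\sum_j\frac{c_j\theta_j^2}{z(z-\theta_j)} .$$

Its poles are at most simple, with residue $-\mu_1$ at $0$ and residue $c_j\theta_j$ at $\theta_j$. For large $|z|$ it equals $\sum_{k\ge2}\mu_kz^{-k}$.

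Let $F(z)=\sum_k f_kz^k$ correspond to $U=X-T$. It vanishes at all the poles of $R$. Compute the integral of $FR^2$ over a large circle, first by residues and then from the Laurent series. This gives

$$\mu_1^2f_1+\sum_j(c_j\theta_j)^2F'(\theta_j)=\sum_{m\ge4}\nu_mf_{m-1}.$$

By (2.3), every term on the left is nonnegative. Put $N=\sum_{k\ge2}k!\,f_k^2$. By the Cauchy-Schwarz inequality and Lemma 1, the right side is at most $Q\sqrt N$. Hence $N\ge\rho^2f_1^2$, and

$$\mathrm{Var}_0T=(1-f_1)^2+N\ge(1-f_1)^2+\rho^2f_1^2\ge\frac{\rho^2}{1+\rho^2}.$$

Letting $\rho/(1+\rho)$ approach $B_0$ proves the first assertion.

Since $X$ is unbiased, only estimates of the kind considered here matter in the definition of $M$. The bound is continuous and increasing in $B_\theta$. Taking the supremum over $\theta$ therefore gives the second assertion. ∎

**Remark** With $\sigma$ restored, the conclusion is

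$$\frac{M}{\sigma^2-M}\ge\Big(\frac{B}{\sigma^2-B}\Big)^2 .$$

This improves on $M\ge B$ whenever $\sigma^2/2<B<\sigma^2$, and it requires none of the integrals in (1.1).

## 4. Estimates that gain at every point.

For $h\ge2$, the function $\beta(z)=\tanh(\pi z/4h)$ maps the strip $|y|<h$ conformally onto the unit disc. The identity

$$|\tanh(u+iv)|^2=\frac{\sinh^2u+\sin^2v}{\sinh^2u+\cos^2v}$$

shows that

$$|\beta(x+iy)|\ge\max\{|\beta(x)|,\ \pi|y|/4h\}\qquad\text{for }|y|\le h.\tag{4.1}$$

Put $\kappa_h(t)=-\log|\beta(t)|$ for real $t$. This even function is convex and decreasing on $(0,\infty)$, and $\int_{\mathbb R}\kappa_h=\pi h$. Define

$$S(h)=\sup_{\theta\in\Theta}\ \sum_{\theta'\in\Theta\setminus\{\theta\}}\kappa_h(\theta-\theta'),\qquad J=\sup_{h\ge2}\big(S(h)-h^2\big)^+ .$$

The number $e^{-S(h)}$ is the separation constant of Carleson (1958) for $\Theta$ as a subset of the strip. We show that $J$ controls both gaps.

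**Lemma 1** *One has $b\le e^{-2J}$.*

**Proof** Let $F$ be as in (2.4). By (2.2), the function $F(\theta+z)e^{-z^2/2}$ is bounded in the strip by $\sqrt{W(\theta)}\,e^{h^2}$. Divide it by $\beta(z)$ and by any finite number of the factors $\beta(z+\theta-\theta')$, $\theta'\ne\theta$. By Schwarz's lemma the quotient obeys the same bound. Evaluation at $z=0$ gives

$$|F'(\theta)|\le\frac{\pi}{4h}\sqrt{W(\theta)}\,\exp\Big\{h^2-\sum_{\theta'\ne\theta}\kappa_h(\theta-\theta')\Big\}.$$

Now use (2.4), optimize over $\theta$ and $h$, and recall that $b\le1$. ∎

In the other direction, we must pass from functions on the strip to entire functions of controlled growth. The use of weighted $L_2$ estimates for interpolation problems of this kind is well established; see Berndtsson and Ortega Cerdà (1995). What matters here is the precise growth rate $\tau$.

**Lemma 2** *Let $\Theta$ be finite, $h\ge2$ and $s\ge S(h)$. Put*

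$$\tau=\frac{s+5\log h}{h-1/h}.$$

*For each $\theta\in\Theta$ there is an entire function $H_\theta$, real on $\mathbb R$, equal to 1 at $\theta$ and to 0 on the rest of $\Theta$, such that*

$$\iint|H_\theta(\theta+z)|^2\,\frac{e^{-2\tau(|y|-h)^+}}{(1+|z|^2)^2}\,dx\,dy\le C_0e^{2s}.\tag{4.2}$$

**Proof** Let $\Pi(z)=\prod_{\theta'\in\Theta}\beta(z-\theta')$. We first bound $|\Pi|$ from below.

Suppose that $x$ lies between two consecutive points of $\Theta$, and delete their two factors from $\Pi$. The logarithm of the modulus of the remaining product is concave between those points, and it is at least $-s$ at both of them. So it is at least $-s$ at $x$. If $x$ lies outside the convex hull of $\Theta$, delete the nearest factor. The same bound then follows by monotonicity.

Apply (4.1) to the remaining factors and to the deleted ones. For every real $x$ this gives

$$|\Pi(x\pm i/h)|\ge e^{-s}\Big(\frac{\pi}{4h^2}\Big)^2\ge e^{-s}h^{-5}.$$

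In each of the two strips $1/h<|y|<h$, the function $\log|\Pi|$ is bounded and harmonic, and it vanishes for $|y|=h$. Hence

$$\log|\Pi(z)|\ge\tau(|y|-h)\qquad\text{for }1/h\le|y|\le h.\tag{4.3}$$

Now translate so that $\theta=0$, and define

$$u(z)=\begin{cases}\log|\Pi(z)/\beta(z)|,&|y|\le h,\\ \tau(|y|-h),&|y|>h.\end{cases}$$

Near the lines $|y|=h$, this function is continuous. By (4.3) and $|\beta|\le1$, it dominates there the harmonic function $\tau(|y|-h)$, with equality on the lines. It therefore has the submean property at the points of these lines, and so it is subharmonic on $\mathbb C$. Moreover $u(0)\ge-s$ and $u\le\tau(|y|-h)^+$.

Let $G(z)=\prod_{\theta'\ne0}(1-z/\theta')$. The singularities of $\psi=2u-2\log|G|$ cancel, so $\psi$ is continuous and subharmonic, with $\psi(0)\ge-2s$. Take $f$ from (R3). Then $H=fG$ has the required values and satisfies (4.2). So does $\frac12\big(H(z)+\overline{H(\bar z)}\big)$, which is real on $\mathbb R$. ∎

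**Theorem 1** *If $J=\infty$, then $b=g=0$. If $J<\infty$, then*

$$c\,(J+2)^{-C}e^{-16J}\le g\le2e^{-4J}.\tag{4.4}$$

*The inequalities (1.2) hold for every $\Theta$.*

**Proof** The first assertion and the upper bound in (4.4) follow from Lemma 1 and Theorem 1, Section 3.

For the lower bound, take $h=\sqrt{J+4}$, so that $S(h)\le J+h^2\le2h^2$. Every subset of $\Theta$ also satisfies $S(h)\le 2h^2$. By (R2) we may therefore keep this $h$ and assume that $\Theta$ is finite.

Apply Lemma 2 with $s=2h^2$. Then

$$\tau=2h+O(h^{-1}\log h),\qquad s\le\tau h,\qquad\tau\le4h .$$

The submean inequality for $|H_\theta|^2$ on discs of radius $1/h$ turns (4.2) into

$$|H_\theta(\theta+z)|^2\le Ch^2(1+|z|)^4e^{2\tau\max(h,|y|)} .$$

Following the pattern of Hermite interpolation, put

$$F(z)=\sum_{\theta\in\Theta}(z-\theta)\,H_\theta(z)^2\,e^{-(z-\theta)^2/h^2}.$$

Then $F=0$ and $F'=1$ on $\Theta$.

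Since $\kappa_h(h)=\log\coth(\pi/4)>1/3$, an interval of length $h$ contains at most $1+3s\le7h^2$ points of $\Theta$. Thus

$$\sum_{\theta\in\Theta}(1+|x-\theta|)^5e^{-(x-\theta)^2/h^2}\le Ch^7$$

for all $x$, and

$$|F(x+iy)|\le Ch^9(1+|y|)^5\exp\{2\tau\max(h,|y|)+y^2/h^2\}.\tag{4.5}$$

Define the real function

$$U(x)=\int F(x+iy)\,\phi(y)\,dy .$$

By (4.5), the integral $\iint F(t+x+iy)\phi(x)\phi(y)\,dx\,dy$ converges absolutely. By the mean value property on circles it equals $F(t)$. So $E_tU=F(t)$ for all real $t$.

Put $a=\frac12-h^{-2}\ge\frac14$. Integrating (4.5) against $\phi(y)$ gives

$$\sup|U|\le Ch^{14}\big(e^{2\tau h}+e^{\tau^2/a}\big).$$

Here $2\tau h=4h^2+O(\log h)$ and $\tau^2/a=8h^2+O(\log h)$. Hence $\sup|U|\le h^Ce^{8h^2}$. Now (2.5) gives $g\ge h^{-2C}e^{-16h^2}$, which is the lower bound in (4.4).

That lower bound decreases with $J$, and $J\le\frac12\log(1/b)$ by Lemma 1. This proves the first inequality of (1.2). The others were proved in Section 3. ∎

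**Corollary** *Let $d$ be the infimum of the distances between distinct points of $\Theta$. The conditions $d>0$, $B<\sigma^2$ and $M<\sigma^2$ are equivalent. When they hold,*

$$g\ge c\,(2+\sigma/d)^{-C}\exp\{-4\pi^2\sigma^2/d^2\}.$$

**Proof** Take $\sigma=1$. If $d=0$, then $J=\infty$. If $d>0$, then

$$S(h)\le2\sum_{k\ge1}\kappa_h(kd)\le\pi h/d,$$

so that $J\le\pi^2/4d^2$. Apply Theorem 1 and recall that $g\le b$. ∎

## 5. Sets of positive density.

Let $\Theta$ be separated, and let $n(r)$ be the largest number of its points in a half-open interval of length $r$. By subadditivity,

$$D=\lim_{r\to\infty}n(r)/r=\inf_{r>0}n(r)/r .$$

This is the upper uniform density, which governs the interpolation theorem of Beurling (1989). Related density arguments, for sums of Gaussian translates and their derivatives, appear in Gröchenig, Romero and Stöckler (2020).

**Theorem 1** *Let $\Theta$ be a fixed separated set with $D>0$. As $\sigma\to\infty$,*

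$$\log(1/b)\sim\tfrac12\pi^2D^2\sigma^2,\qquad\log(1/g)\sim4\pi^2D^2\sigma^2 .$$

*In particular $g=b^{8+o(1)}$.*

We work with the set $\Theta_\sigma=\Theta/\sigma$ and unit variance, and we put $\omega=2\pi D\sigma$. The proof rests on two lemmas, both under the assumptions of the theorem.

**Lemma 1** *One has $\log(1/b)\le(\frac18+o(1))\,\omega^2$.*

**Proof** Fix $D'>D$. There is a $k_0$ such that, for $k>k_0$, the $k$-th neighbor on either side of a point of $\Theta$ is at distance at least $k/D'$ from it. Hence, for $\Theta_\sigma$,

$$S(h)\le2k_0\,\kappa_h(d/\sigma)+\pi D'\sigma h .$$

Take $h=\sqrt\omega$. Since $D'>D$ is arbitrary, Lemma 2, Section 4, applies to all finite subsets of $\Theta_\sigma$ with common values $s=O(\omega^{3/2})$ and $\tau\le(\frac12+o(1))\omega$.

Fix $a\in(0,\frac12)$ and set $F(\theta+z)=zH_\theta(\theta+z)e^{az^2}$. This function vanishes on the finite subset, and $F'(\theta)=1$. We have $(1+|z|^2)^3\le C_ae^{(1-2a)|z|^2}$ for a constant $C_a$ depending on $a$. So (2.1) and (4.2) give, after enlarging $C_a$,

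$$W(\theta)\le C_a\,e^{2s}\sup_y e^{2\tau|y|-4ay^2}=C_a\exp\{2s+\tau^2/4a\}.$$

The bound is uniform in $\theta$ and in the finite subset. By (2.4) and (R1),

$$\log(1/b)\le\Big(\frac1{16a}+o(1)\Big)\omega^2 .$$

Let $a$ tend to $\frac12$. ∎

**Lemma 2** *One has $\log(1/g)\ge(1-o(1))\,\omega^2$.*

**Proof** Fix $\epsilon\in(0,\frac16)$. Choose $K\ge8/\sqrt\epsilon$ so large that

$$K\log\coth\frac{\pi K}{8}\le\epsilon,\qquad\frac1\pi\int_{-K/4}^{K/4}\log\coth\frac{\pi|t|}4\,dt\ge1-\epsilon .\tag{5.1}$$

By the definition of $D$, some interval of length $2K\omega$ contains at least $2K\omega^2/2\pi$ points of $\Theta_\sigma$. Translate it to $[-K\omega,K\omega]$, and call these points $\Theta^*$.

For fixed $\ell$, an interval of length $\ell\omega$ contains at most $(\ell+o(1))\omega^2/2\pi$ points. Apply this to a subinterval and to the two parts of its complement. We find, uniformly over intervals $I\subset[-K,K]$,

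$$\#(\Theta^*\cap\omega I)=(|I|+o(1))\,\omega^2/2\pi .\tag{5.2}$$

In particular, every point of $[-K\omega,K\omega]$ is within $o(\omega)$ of $\Theta^*$.

We need only consider those $\sigma$ for which $g\ge e^{-\omega^2}$. Take an unbiased estimate whose variances are at most $1-g/2$. On $\Theta^*$ we then have $2F'\ge W+g/2$ by (2.3), and $F'\le\sqrt W$ by (2.1). Therefore

$$g/4\le\sqrt W\le2,\qquad F'\ge\sqrt{gW/2}>0\qquad\text{on }\Theta^*.\tag{5.3}$$

Let $\theta_0$ maximize $\sqrt{W(\theta)}\,e^{-\epsilon\theta^2}$ over $\Theta^*$, and call the maximum $A$. Comparison with a point near the origin gives $A\ge e^{-(1+o(1))\omega^2}$. Also $A\le2e^{-\epsilon\theta_0^2}$. So $|\theta_0|\le2\omega/\sqrt\epsilon\le K\omega/4$ for large $\omega$.

Put $\Psi(z)=F(z)e^{-\epsilon z^2}$. Apply (2.2) at the point of $\Theta^*$ nearest to $x$. Throughout the rectangle $|x|\le K\omega$, $|y|\le\omega$, this gives

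$$|\Psi(z)|\le A\exp\{(\tfrac12+\epsilon+o(1))\,\omega^2\}.\tag{5.4}$$

Since $F'>0$ on $\Theta^*$, the function $F$ has a further zero between any two consecutive points of $\Theta^*$. Let $Z$ consist of the points of $\Theta^*$ in $[-K\omega/2,K\omega/2]$, together with one such zero between each consecutive pair of them. Then $\#Z\le K\omega^2$ for large $\omega$.

Take $h=\omega$ and $\Pi(z)=\prod_{r\in Z}\beta(z-r)$. On the horizontal sides of the rectangle, $|\Pi|=1$. On the vertical sides, $|\Pi|\ge e^{-\epsilon\omega^2}$ by (4.1) and (5.1). The maximum principle for $\Psi/\Pi$, together with (5.3) and (5.4), yields

$$A\sqrt{g/2}\le\Psi'(\theta_0)\le A\,|\Pi'(\theta_0)|\exp\{(\tfrac12+2\epsilon+o(1))\,\omega^2\}.$$

On $[-K\omega/2,K\omega/2]$ the set $Z$ has twice the density given in (5.2). Approximate the integrand in (5.1) from below by step functions. We obtain

$$-\log|\Pi'(\theta_0)|\ge\sum_{r\in Z\setminus\{\theta_0\}}\kappa_\omega(\theta_0-r)\ge(1-\epsilon-o(1))\,\omega^2 .$$

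The last two displays give $\log(1/g)\ge(1-6\epsilon-o(1))\omega^2$, and $\epsilon$ was arbitrary. ∎

**Proof** (of Theorem 1) By (1.2) and Lemma 1,

$$\log(1/g)\le8\log(1/b)+O(\log\omega)\le(1+o(1))\,\omega^2 .$$

By Lemma 2, all three members are asymptotic to $\omega^2$. ∎

The theorem also limits how far (1.1) can be simplified by using priors with few atoms.

**Proposition 1** *Let $\Theta$ be as in Theorem 1. Let $\sigma^2(1-g_k)$ be the supremum in (1.1) over pairs for which $\mu+\nu$ has at most $k\ge2$ atoms. Let $\sigma\to\infty$.*

*a) If $k=o(\sigma^2)$, then $\log(1/g_k)=o\big(\log(1/g)\big)$.*

*b) For each $\eta>0$ there is an $L=L(\Theta,\eta)$ such that $k\ge L\sigma^2$ implies $\log(1/g_k)\ge(1-\eta)\log(1/g)$ for large $\sigma$.*

**Proof** By (1.1), $g_k$ is the infimum of the gaps $g$ of the subsets with at most $k$ points. We have $\log\coth u\le\log(1+1/u)\le u^{-1/2}$. So, after division by $\sigma$, such a subset satisfies

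$$S(h)\le2\sum_{j\le k}\kappa_h(jd/\sigma)\le5\sqrt{hk\sigma/d}.$$

Hence $J\le C(k\sigma/d)^{2/3}$, which is $o(\sigma^2)$ in case (a). Now (4.4) proves (a).

For (b), note that the proof of Lemma 2 uses only the points of $\Theta^*$, and so it bounds the gap of $\Theta^*$ itself. For fixed $\epsilon$, that set has $O(\sigma^2)$ points. ∎

## 6. Finite sets and lattices.

Section 5 showed that the exponent 8 in (1.2) cannot be lowered. Finite sets reach the other end of the range.

**Lemma 1** *Let $\Theta$ be a fixed set of $n\ge2$ points. Then $b$ and $g$ are continuous functions of $\sigma$. As $\sigma\to\infty$, they are of the exact orders $\sigma^{-2(n-1)}$ and $\sigma^{-4(n-1)}$ respectively.*

**Proof** Constants in this proof depend on $\Theta$. Let $\ell_j$ be the Lagrange basis polynomials for its points $\theta_j$. The polynomial

$$F(z)=\sum_j(z-\theta_j/\sigma)\,\ell_j(\sigma z)^2$$

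satisfies $F=0$ and $F'=1$ on $\Theta/\sigma$. Its degree is at most $2n-1$ and its coefficients are $O(\sigma^{2n-2})$. By (2.1) and (2.5), $g\ge c\sigma^{-4(n-1)}$.

For $\Theta/\sigma$ we have $S(2)=(n-1)\log\sigma+O(1)$. So $b\le C\sigma^{-2(n-1)}$ by Lemma 1, Section 4. Since $g\le2b^2$, both orders are exact.

By (R1), each $B_\theta$ is a quadratic form in the inverse of a nonsingular Gram matrix. It is therefore continuous in $\sigma$. By (2.1),

$$M=\inf_H\max_{\theta\in\Theta}\sum_{k\ge1}\frac{\sigma^{2k}H^{(k)}(\theta)^2}{k!},$$

where $H$ runs over the entire functions that are real on $\mathbb R$ and satisfy $H(\theta)=\theta$ on $\Theta$.

Polynomials are dense in $L_2(\sum_jP_{\theta_j})$, and a small polynomial correction restores the $n$ constraints. The infimum may thus be restricted to polynomials, so $M$ is upper semicontinuous in $\sigma$. If $\sigma_i\to\sigma>0$, nearly optimal functions $H_i$ form a normal family, by (2.2) after rescaling. Fatou's lemma then gives lower semicontinuity. ∎

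**Theorem 1** *As $\Theta\subset\mathbb R$ and $\sigma$ vary with $b>0$ and $b\to0$, the set of limit points of $\log(1/g)/\log(1/b)$ is exactly $[2,8]$. All these limits are reached along finite sets.*

**Proof** By (1.2), the limit points lie in $[2,8]$.

Let $2<\alpha<8$. By Theorem 1, Section 5, the ratio exceeds $\alpha$ for $\Theta=\mathbb Z$ and any sufficiently large $\sigma_0$. Passing to a subset cannot decrease $b$. So, by (R2), the ratio at $\sigma_0$ still exceeds $\alpha$ for some finite subset containing $0$ and $1$.

Keep that subset and let $\sigma$ increase. By Lemma 1, the ratio varies continuously and tends to 2. It therefore equals $\alpha$ at some $\sigma\ge\sigma_0$. There $b$ is at most its value for $\{0,1\}$, which is $O(\sigma_0^{-2})$. Let $\sigma_0\to\infty$. The endpoints 2 and 8 follow by a diagonal argument. ∎

Finally, the classical case of a lattice shows that a power of the logarithm is needed in (1.2). We have not determined the best power.

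**Proposition 1** *For $\Theta=\mathbb Z$ and large $\sigma$, one has $g\le C\,b^8/\log^3(1/b)$.*

**Proof** Work with $\delta\mathbb Z$ and unit variance, where $\delta=1/\sigma$, and put $\omega=2\pi/\delta$. By translation, all the $B_\theta$ are equal. Take

$$F(z)=\sin(\omega z/2)\,e^{az^2},\qquad 2a=1-\omega^{-2}.$$

Since $|\sin(\omega z/2)|^2\le e^{\omega|y|}$, formula (2.1) gives $W(0)\le C\omega e^{\omega^2/8}$. Also $F'(0)=\omega/2$. Hence, by (2.4),

$$b\ge c\,\omega\,e^{-\omega^2/8}.\tag{6.1}$$

Next let $p_n(x)=n^{-1}\sum_{k=1}^n\phi(x-k\delta)$. For an unbiased estimate with finite variances, averaging (2.3) over these $n$ points gives

$$1-\sup_\theta\mathrm{Var}_\theta T\le\int(-2Up_n'-U^2p_n)\,dx\le\int\frac{(p_n')^2}{p_n}\,dx .$$

The score $p_n'/p_n$ is a conditional expectation of a standard normal variable, so its fourth moment under $p_n$ is at most 3. Away from the two ends of the block of $n$ points, it approaches $p'/p$, where

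$$p(x)=\sum_{k\in\mathbb Z}\phi(x-k\delta)=\frac1\delta\Big(1+2\sum_{k\ge1}e^{-k^2\omega^2/2}\cos k\omega x\Big).$$

By uniform integrability we may let $n\to\infty$. This gives

$$g\le\int_0^\delta\frac{(p')^2}{p}\,dx=(2+o(1))\,\omega^2e^{-\omega^2}.$$

Together with (6.1), this shows that $g\le Cb^8\omega^{-6}$. For large $\omega$, (6.1) also gives $\log(1/b)\le\omega^2/8$, and the assertion follows. ∎
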